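\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{The Best Accuracy of Ternary Johnson-Lindenstrauss Projections into $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
A Gaussian matrix turns the $L_2$ distances among $n$ points into $L_1$ distances in
$O(\ln n/\epsilon^2)$ dimensions, up to a factor of $1\pm\epsilon$, however small
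$\epsilon$ may be. Here it is shown that matrices with entries $-1$, $0$ and $1$, even with
rescaled columns, can achieve the factor $1\pm\epsilon$ for every finite set if and only if
$\frac{1+\epsilon}{1-\epsilon}\ge\sqrt{(1+\sqrt2)/2}$, that is,
$\epsilon\ge\epsilon_*=0.04702\ldots$. For $\epsilon_*<\epsilon\le1/2$, independent entries
that vanish with probability $\sqrt2-1$ succeed in dimension
$k\ge\frac{8\ln n}{3(\epsilon-\epsilon_*)^2}$. The key step is a sharp upper Khinchin
inequality for three-point distributions. It is attained by geometric weights, and is proved
by adapting the Fourier proof of Arrow's theorem. For matrices with $m$ distinct entries, the
best $\epsilon$ is shown to be of order $1/m^2$.
\end{quote}

\section{Introduction}

Random Projection (RP) reduces the dimension of a data set at the cost of one matrix
product. The $n\times p$ data matrix $X$ is replaced by
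\begin{equation}
T=X\Gamma ,
\end{equation}
where $\Gamma$ is a $p\times k$ random matrix and $k$ is much smaller than $p$. The method
rests on the Lemma of \citet{JL} (JL Lemma), by which $k=O(\ln n/\epsilon^2)$ dimensions are
enough to keep all Euclidean distances up to a factor of $1\pm\epsilon$. \citet{IM} and
\citet{DG} gave simple proofs based on Gaussian variables.

\citet{Ach} observed that much cheaper matrices do equally well. He took the entries of
$\Gamma$ to be independent and identically distributed (i.i.d.) as
\begin{equation}\label{ach}
r=\sqrt q\begin{cases}
+1&\text{with prob. } \frac1{2q}\\
\phantom{+}0&\text{with prob. } 1-\frac1q\\
-1&\text{with prob. } \frac1{2q}
\end{cases}
\end{equation}
with $q=1$ or $q=3$, so that the projection needs only additions and subtractions.
\citet{Li} considered larger values of $q$.

One may also measure the projected distances in the $L_1$ norm, which gives the
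$L_2$-$L_1$ RP. \citet{AC} and \citet{Mat} obtained such results for sparse matrices
acting on vectors with no large coordinate, a property that can be enforced by a preliminary
randomized Fourier transform. \citet{RN} gave an explicit bound on $k$ for Gaussian matrices.
Their Corollary 4.2 asserts the same bound for arbitrary vectors under \eqref{ach} with
$q=1,2,3$. As explained in section 2, that Corollary is not correct. Its failure raises a
question that does not seem to have been considered. How accurate can an $L_2$-$L_1$
projection with entries $-1,0,1$ be, and which proportion of zeros is best?

For i.i.d. entries, the question leads to the two best constants in the Khinchin inequality
\begin{equation}\label{khin}
A\nrm{\bx}_2\le E\Big|\sum_i x_ir_i\Big|\le B\nrm{\bx}_2 .
\end{equation}
For $q=1$, \citet{Sz} proved that $A=1/\sqrt2$; see \citet{Haa} for another proof and
\citet{TT} for a recent account. For $q\ge2$, the value $A=1/\sqrt q$ is due to \citet{Ol}
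and \citet{HT}. The constant $B$ has drawn less attention, since it equals $1$ for random
signs. For $q=2$ the sum in \eqref{khin} is the difference of two i.i.d. variables, and the
bound of \citet{Pl} on the mean range gives $B\le\sqrt{2/3}$. The smallest distortion $B/A$
that these results provide is $2/\sqrt3=1.1547\ldots$. Related minimax problems in the plane
arise for the chamfer distances of image analysis \citep{HHT}.

The notation is as follows. The letter $Z$ stands for a standard Gaussian variable, with
density $\phi$ and distribution function $\Phi$. Data points are row vectors, and
$\be_1,\dots,\be_p$ is the standard basis of $\R^p$. For $0<\epsilon<1$, a linear map $f$, or
its matrix, has \emph{accuracy $\epsilon$} on $V\subset\R^p$ if
\begin{equation}\label{acc}
(1-\epsilon)\nrm{\bu-\bv}_2\le\nrm{f(\bu)-f(\bv)}_1\le(1+\epsilon)\nrm{\bu-\bv}_2
\end{equation}
for all $\bu,\bv\in V$. A matrix is \emph{ternary} if each of its columns is a real multiple
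of a vector in $\{-1,0,1\}^p$. In \eqref{ach}, write $\rho=1/q$ and $\theta=1-\rho$. Finally,
let
\[
\tau=\sqrt2-1,\qquad q_*=\frac1{1-\tau}=1+\frac1{\sqrt2},
\]
\[
D_*=\frac1{\sqrt{1-\tau^2}}=\sqrt{\frac{1+\sqrt2}2}=1.09868\ldots,\qquad
\epsilon_*=\frac{D_*-1}{D_*+1}=0.04702\ldots .
\]

This paper shows that $\epsilon_*$ is exactly the best accuracy that ternary matrices can
guarantee. The constant $B$ is found for every $1\le q\le2$ and every $p$. Together with the
matching lower constant, it shows that \eqref{ach} with $q=q_*$ achieves any
$\epsilon>\epsilon_*$ with $k$ logarithmic in $n$, and that no other $q$ does so. Conversely,
for $\epsilon<\epsilon_*$ there is a finite set on which every ternary matrix fails, even if
it has arbitrarily many columns and is chosen after seeing the data.

Section 2 reviews the Gaussian case. Section 3 treats the Achlioptas distributions. Section 4
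treats arbitrary ternary matrices and matrices with $m$ values, and section 5 gives numerical
comparisons. The longer computations are collected in an appendix.

\section{$L_2$-$L_1$ Random Projection}

In the present normalization, Theorem 4.1 of \citet{RN} reads as follows.

\medskip
\noindent\textbf{Rojo and Nguyen version of the JL Lemma:}
\textit{Let $0<\epsilon<1$, let $\Gamma$ have i.i.d. standard Gaussian entries, and let
$f(\bx)=\sqrt{\pi/2}\,\bx\Gamma/k$. If
\[
k\ge\frac{2\ln n}{\max_{s>0}\big\{s(1+\epsilon)\sqrt{2/\pi}-\ln\big(2e^{s^2/2}\Phi(s)\big)\big\}},
\]
then each pair $\bu,\bv$ satisfies \eqref{acc} with probability at least $1-2/n^2$.}

\medskip
The method is recalled next, in a form that will be used for other entries.

\medskip
\noindent\textbf{Sketch of the method.}
By linearity it is enough to consider a unit vector $\bx$. Let $\br$ be a column of $\Gamma$
and $y=\bx\br$. Then $\nrm{\bx\Gamma}_1/k$ is the average of $k$ independent copies of $|y|$,
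and its tails are controlled by the moment generating function of $|y|$. In the Gaussian case
this function is $2e^{s^2/2}\Phi(s)$. More generally, let $t,v>0$ and suppose that
\begin{equation}\label{mgf}
Ee^{-s|y|}\le e^{-sA+vs^2/2}\qquad\text{and}\qquad Ee^{s|y|}\le e^{sB+vs^2/2}
\end{equation}
at $s=t/v$. Markov's inequality bounds each tail by $e^{-kt^2/(2v)}$, so that
\begin{equation}\label{chern}
P\Big[A-t\le\tfrac1k\nrm{\bx\Gamma}_1\le B+t\Big]\ge1-\frac2{n^2}
\qquad\text{whenever } k\ge\frac{4v\ln n}{t^2}.
\end{equation}

For Gaussian entries, $E|y|=\sqrt{2/\pi}$ in every direction $\bx$. The proof of Corollary
4.2 in \citet{RN} uses this identity for the distributions \eqref{ach}, where it is false.
For example, if $q=1$ then $\nrm{\be_1\Gamma}_1/k=1$ with certainty, and this exceeds
$(1+\epsilon)\sqrt{2/\pi}$ for all $\epsilon\le1/4$.

A change of scale cannot repair this, because $E|y|$ depends on the direction. Under
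\eqref{ach},
\begin{equation}\label{two}
E|r_1|=\sqrt\rho,\qquad E|r_1+r_2|=\sqrt\rho\,(1+\theta).
\end{equation}
Also, multiplying $\bx\br$ by the sign of the first nonzero entry of $\br$ and taking
expectations gives
\begin{equation}\label{first}
E|\bx\br|\ge\sqrt\rho\,\big(x_1+\theta x_2+\dots+\theta^{p-1}x_p\big).
\end{equation}
It will be seen that, for $q\le2$, the extreme directions are among $\be_1$, $\be_1+\be_2$
and $(1,\theta,\dots,\theta^{p-1})$.

\section{Exact accuracy of the Achlioptas distributions}

Throughout this section, $\br$ has i.i.d. entries with the distribution \eqref{ach}. Let
\[
A_q=\sqrt\rho\,\min\Big\{1,\frac{1+\theta}{\sqrt2}\Big\}\quad(q\ge1),\qquad
B_q=\frac1{\sqrt{1+\theta}}\quad(1\le q\le2),
\]
and $\epsilon_q=(B_q-A_q)/(B_q+A_q)$. The lower constant is supplied by the following Lemma
(proof in the Appendix).

\begin{lemma}\label{lower}
For $q\ge1$ and $\bx\in\R^p$, $E|\bx\br|\ge A_q\nrm{\bx}_2$.
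\end{lemma}

By \eqref{two}, equality holds at $\be_1$ if $q\ge q_*$ and at $\be_1+\be_2$ if $q\le q_*$.
That the change occurs at $\theta=\tau$ was predicted by \citet[section 4]{HT}. The proof
builds on the method of \citet{Haa}. The upper constant requires a different idea.

\begin{thm}\label{upper}
For $1\le q\le2$ and $\bx\in\R^p$,
\begin{equation}\label{up}
E|\bx\br|\le\sqrt{\frac{1-\theta^{2p}}{1+\theta}}\;\nrm{\bx}_2\le B_q\nrm{\bx}_2 .
\end{equation}
The first inequality is an equality for $\bx=(1,\theta,\dots,\theta^{p-1})$.
\end{thm}

The proof adapts the argument by which \citet{Kal} derived Arrow's theorem. Think of $r_i$
as the preference of voter $i$ between two candidates, with $0$ for a tie. A third candidate
is introduced. The new point is to choose the distribution of the ties so that they carry no
information from one comparison to another.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}:}
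Define a random triple $(\xi,\xi',\xi'')$ as follows:
\begin{itemize}
\item with probability $\theta^2$, it is $(0,0,0)$;
\item with probability $3\theta\rho$, it is a uniformly chosen permutation of $(1,-1,0)$;
\item with probability $\rho(\rho-\theta)$, it is uniform on the six nonconstant triples in
$\{-1,1\}^3$.
\end{itemize}
These numbers add up to $(\theta+\rho)^2=1$, and they are nonnegative since $q\le2$. The
triple is exchangeable. With $\lambda=(1+\theta)/3$, the probabilities for $(\xi,\xi')$ are
\begin{gather*}
P(0,0)=\theta^2,\qquad P(0,\pm1)=P(\pm1,0)=\frac{\theta\rho}2,\\
P(1,1)=P(-1,-1)=\frac{\rho(\rho-\theta)}6=\frac{\rho(\rho-\lambda)}4,\\
P(1,-1)=P(-1,1)=\frac{\rho(2\rho+\theta)}6=\frac{\rho(\rho+\lambda)}4 .
\end{gather*}
Hence each member of $(r,r',r'')=\sqrt q\,(\xi,\xi',\xi'')$ has the distribution
\eqref{ach}, and the pair $(r,r')$ has density $1-\lambda rr'$ with respect to the product of
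its marginals.

Take $p$ independent copies of this triple to form vectors $\br,\br',\br''$. Let
$h(\br)=\sgn(\bx\br)$, with $\sgn0=0$, and let
$\hat h(S)=E\big[h(\br)\prod_{i\in S}r_i\big]$ for $S\subset\{1,\dots,p\}$. Since $h$ is odd,
$\hat h(S)=0$ when $|S|$ is even. Expanding the density $\prod_i(1-\lambda r_ir_i')$
therefore yields
\begin{equation}\label{corr}
E\big[h(\br)h(\br')\big]=\sum_S(-\lambda)^{|S|}\hat h(S)^2\le-\lambda W,
\qquad W=\sum_{i=1}^p\hat h(\{i\})^2 .
\end{equation}
On the other hand,
\[
h(\br)h(\br')+h(\br')h(\br'')+h(\br'')h(\br)\ge-1,
\]
because $ab+bc+ca$ takes its minimum over $[-1,1]^3$ at a vertex. The left side is $0$ when
the three vectors vanish, which has probability $\theta^{2p}$. Taking expectations and using
\eqref{corr} gives $3\lambda W\le1-\theta^{2p}$. Thus,
\[
E|\bx\br|=\sum_ix_i\hat h(\{i\})\le\sqrt W\,\nrm{\bx}_2
\le\sqrt{\frac{1-\theta^{2p}}{1+\theta}}\;\nrm{\bx}_2 .
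\]
For $\bx=(1,\theta,\dots,\theta^{p-1})$, inequality \eqref{first} gives
$E|\bx\br|\ge\sqrt\rho\,\nrm{\bx}_2^2$. Since
$\rho\nrm{\bx}_2^2=(1-\theta^{2p})/(1+\theta)$, equality holds. \hfill$\Box$

\medskip
The bound for $k$ can now be stated.

\begin{thm}\label{dim}
Let $1\le q\le2$, $0<\epsilon<1$ and $n\ge2$. Let $\Gamma$ be a $p\times k$ matrix with
i.i.d. entries from \eqref{ach}, and let $f(\bx)=\frac{2}{k(A_q+B_q)}\,\bx\Gamma$.

\noindent a) If $\epsilon>\epsilon_q$ and
\[
k\ge\frac{16\ln n}{(A_q+B_q)^2(\epsilon-\epsilon_q)^2},
\]
then each pair $\bu,\bv\in\R^p$ satisfies \eqref{acc} with probability at least $1-2/n^2$.

\noindent b) If $q=q_*$, then $\epsilon_q=\epsilon_*$. For $\epsilon_*<\epsilon\le1/2$ the
same conclusion holds whenever
\[
k\ge\frac{8\ln n}{3(\epsilon-\epsilon_*)^2}.
\]

\noindent c) If $\epsilon<\epsilon_q$ and $p$ is large enough, there is a set $V$ of four
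points such that the probability that some multiple of $\Gamma$ has accuracy $\epsilon$ on
$V$ tends to $0$ as $k\to\infty$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{dim}:}
The following Lemma (proof in the Appendix) transfers the two Khinchin constants to the
moment generating function.

\begin{lemma}\label{mgflem}
Let $1\le q\le2$, $\nrm{\bx}_2=1$ and $y=\bx\br$. Then \eqref{mgf} holds with $A=A_q$,
$B=B_q$ and $v=1$ for all $s>0$. If $q=q_*$, it holds with $v=3/7$ for $0<s\le0.9$.
\end{lemma}

Put $t=(A_q+B_q)(\epsilon-\epsilon_q)/2$. Then
\[
A_q-t=(1-\epsilon)\frac{A_q+B_q}2,\qquad B_q+t=(1+\epsilon)\frac{A_q+B_q}2,
\]
and part a) is \eqref{chern} with $v=1$.

For $q=q_*$ we have $A_q^2=1-\tau$ and $B_q^2=1/(1+\tau)$, so $B_q/A_q=D_*$. Moreover,
$(A_q+B_q)^2=2.580\ldots>18/7$. If $\epsilon\le1/2$, then $t<0.37$ and $7t/3<0.9$. Part b)
follows from \eqref{chern} with $v=3/7$.

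For part c), let $V=\{0,\be_1,\be_1+\be_2,(1,\theta,\dots,\theta^{p-1})\}$, with $p\ge2$ so
large that $\sqrt{1-\theta^{2p}}\,B_q/A_q>(1+\epsilon)/(1-\epsilon)$. (If $q=1$, two of these
points coincide and any fourth point may be added.) By the law of large numbers, the ratio of
the largest to the smallest value of $\nrm{\bx\Gamma}_1/\nrm{\bx}_2$ over the nonzero listed
points converges almost surely to the left side. Accuracy $\epsilon$ requires this ratio to be
at most the right side. \hfill$\Box$

\medskip
The value $q_*$ is the only optimal choice. For $\theta\le\tau$ the squared distortion
$(B_q/A_q)^2$ equals $2/\big((1-\theta)(1+\theta)^3\big)$, which is strictly decreasing. For
any $\theta>\tau$, \eqref{two} and \eqref{first} show that the squared distortion is at least
$1/(1-\theta^2)>D_*^2$ in the limit of large $p$.

One might still hope to do better by mixing columns of different sparsity, by making the
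entries dependent, or by adapting the matrix to the data. The next section rules this out.

\section{$L_2$-$L_1$ norm with an arbitrary ternary matrix}

For $2\le d\le p$, let $\bg=(1,\tau,\dots,\tau^{d-1},0,\dots,0)\in\R^p$. Let $V_{p,d}$ consist
of the origin and all vectors obtained from $\be_1$, $\be_1+\be_2$ and $\bg$ by permuting the
coordinates and changing their signs.

\begin{thm}\label{any}
Let $p\ge3$. If a ternary matrix, with any number of columns, has accuracy $\epsilon$ on
$V_{p,d}$, then
\[
\frac{1+\epsilon}{1-\epsilon}\ge D_*\sqrt{1-\tau^{2d}}-\frac2p .
\]
\end{thm}

\noindent\textbf{Proof of Theorem \ref{any}:}
Let $\Gamma$ be the matrix, let $\Pi$ be a uniformly distributed signed permutation matrix,
and put
\begin{equation}\label{sym}
M(\bx)=E\nrm{\bx\Pi\Gamma}_1 .
\end{equation}
Then $M(\bx)/\nrm{\bx}_2$ lies in $[1-\epsilon,1+\epsilon]$ for $\bx=\be_1,\be_1+\be_2,\bg$.
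Only ratios of these three numbers will be used, so $\Gamma$ may be rescaled to make
$M(\be_1)=1$.

Discard the zero columns. Suppose that column $j$ has $d_j$ nonzero entries, each of absolute
value $w_j$. The numbers $\omega_j=w_jd_j/p$ add up to $M(\be_1)=1$. Let
\[
\theta_j=\frac{p-d_j}{p-1}\in[0,1],\qquad \bar\theta=\sum_j\omega_j\theta_j .
\]
Column $j$ of $\Pi\Gamma$ has a uniformly distributed support of size $d_j$ and independent
signs. Given that a specified entry is nonzero, another specified entry vanishes with
probability $\theta_j$. As in \eqref{two}, it follows that $M(\be_1+\be_2)=1+\bar\theta$.

Given that entry $i+1$ is nonzero, the first $i$ entries vanish with probability
\[
\prod_{l=0}^{i-1}\frac{(p-d_j-l)_+}{p-1-l}\ \ge\ \theta_j^{\,i}-\frac1{p-1}\binom i2 ,
\]
since the $l$th factor lies in $[0,1]$ and is at least $\theta_j-l/(p-1)$. Multiply by the
sign of the first nonzero entry, as in \eqref{first}, and use Jensen's inequality
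$\sum_j\omega_j\theta_j^{\,i}\ge\bar\theta^{\,i}$. Since
$\sum_i\binom i2\tau^i=\tau^2/(1-\tau)^3<0.86$, the result is
\[
M(\bg)\ge G(\bar\theta)-\frac{0.86}{p-1},\qquad G(t)=\sum_{i=0}^{d-1}(\tau t)^i .
\]
Let $\ell(t)=\min\{1,(1+t)/\sqrt2\}$. Comparing $\bg$ with $\be_1$ and with $\be_1+\be_2$
gives
\[
\frac{1+\epsilon}{1-\epsilon}\ge\frac{M(\bg)}{\nrm{\bg}_2\,\ell(\bar\theta)}
\ge\frac{G(\bar\theta)}{\nrm{\bg}_2\,\ell(\bar\theta)}-\frac{0.86\sqrt2}{p-1}.
\]
The function $G/\ell$ increases on $[\tau,1]$, where $\ell=1$. It decreases on $[0,\tau]$,
where
\[
G'(t)\le\frac{\tau}{(1-\tau^2)^2}<\frac1{\sqrt2}\le\frac{G(t)}{1+t}.
\]
Its minimum is therefore $G(\tau)=\nrm{\bg}_2^2$. Finally,
$\nrm{\bg}_2=D_*\sqrt{1-\tau^{2d}}$, and $0.86\sqrt2/(p-1)\le2/p$ for $p\ge3$. \hfill$\Box$

\medskip
The following Corollary answers the question posed in the Introduction.

\begin{cor}\label{main}
Let $0<\epsilon<1$. Every finite subset of every $\R^p$ admits a ternary matrix of accuracy
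$\epsilon$ if and only if $\epsilon\ge\epsilon_*$.
\end{cor}

\noindent\textbf{Proof of Corollary \ref{main}:}
If $\epsilon<\epsilon_*$, apply Theorem \ref{any} with $d$ and $p$ large. For the converse,
let $q=q_*$ and take one column for each of the $3^p$ values of $\br$, multiplied by its
probability and by $2/(A_q+B_q)$. Then $\nrm{\bx\Gamma}_1=2E|\bx\br|/(A_q+B_q)$. By Lemma
\ref{lower} and Theorem \ref{upper}, this matrix has accuracy $\epsilon_*$ on all of $\R^p$.
\hfill$\Box$

\subsection{$L_2$-$L_1$ norm with an $m$-valued matrix}

A larger set of entries lowers the threshold, but no finite set removes it. The next Theorem
(proof in the Appendix) shows that $b$ bits per entry give an accuracy of order $4^{-b}$. Its
numerical constants have not been optimized.

\begin{thm}\label{mval}
Let $m\ge2$ and $0<\epsilon<1$.

\noindent a) There is a distribution on $m$ values with the following property. Let $\Gamma$
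have i.i.d. entries from it, and let $f(\bx)=\sqrt{\pi/2}\,\bx\Gamma/k$. If
$\epsilon>61/m^2$ and $k\ge2\pi\ln n/(\epsilon-61/m^2)^2$, then each pair $\bu,\bv\in\R^p$
satisfies \eqref{acc} with probability at least $1-2/n^2$.

\noindent b) For $p\ge16m$ there is a finite set $V\subset\R^p$ on which no matrix with at
most $m$ distinct values in each column has accuracy $\epsilon<1/(1500m^2)$.
\end{thm}

\section{Concluding remarks}

Theorem \ref{dim} concerns one pair of points. By the union bound, all pairs from a set of
$n$ points satisfy \eqref{acc} with probability at least $1/n$. Following \citet{Ach}, this
probability is raised to $1-n^{-\beta}$ by multiplying the bounds for $k$ by $(2+\beta)/2$.
For $q=q_*$ and $\epsilon_*<\epsilon\le1/2$, the requirement becomes
\begin{equation}\label{beta}
k\ge\frac{4(2+\beta)\ln n}{3(\epsilon-\epsilon_*)^2}.
\end{equation}

The popular choice $q=3$ lies outside the range of Theorem \ref{upper}. It is covered by the
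next Proposition (proof in the Appendix).

\begin{prop}\label{three}
For $q\ge3$, the best constant $B$ in \eqref{khin} that is valid for all $p$ is
$B_q=\sqrt{2/\pi}$. For $q=3$, moreover, $Ee^{s|\bx\br|}\le2e^{s^2/2}\Phi(s)$ for all unit
vectors $\bx$ and all $s>0$.
\end{prop}

Thus the right-tail half of Corollary 4.2 of \citet{RN} is true for $q=3$.

Table \ref{t1} lists the limiting accuracy for several values of $q$. The two distributions
proposed by Achlioptas, $q=1$ and $q=3$, have worst-case errors more than three times that of
$q_*$. Table \ref{t2} compares \eqref{beta} with the Gaussian bound. For $\epsilon=.3$ the
ternary bound is larger by less than one half, while for $\epsilon=.1$ the nearness of the
threshold makes it about four times as large.

\begin{table}[!ht]
\caption{Best Khinchin constants and limiting accuracy for the distributions \eqref{ach}.}
\label{t1}
\begin{center}
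\begin{tabular}{|l|r|r|r|r|}
\hline
$q$ & $A_q$ & $B_q$ & $B_q/A_q$ & $\epsilon_q$\\
\hline
$1$ & .7071 & 1.0000 & 1.4142 & .1716\\
$1.5$ & .7698 & .8660 & 1.1250 & .0588\\
$q_*=1.7071$ & .7654 & .8409 & 1.0987 & .0470\\
$2$ & .7071 & .8165 & 1.1547 & .0718\\
$3$ & .5774 & .7979 & 1.3820 & .1604\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{table}[!ht]
\caption{Sufficient values of $k$ for $\beta=1$. The Gaussian column is from Table 2 of
\citet{RN}.}
\label{t2}
\begin{center}
\begin{tabular}{|ll|r|r|}
\hline
 & & Gaussian entries & Ternary entries, $q=q_*$\\
\hline
$n=50$ & $\epsilon=.1$ & 1398 & 5576\\
 & $\epsilon=.3$ & 168 & 245\\
\hline
$n=100$ & $\epsilon=.1$ & 1645 & 6564\\
 & $\epsilon=.3$ & 197 & 288\\
\hline
$n=1000$ & $\epsilon=.1$ & 2468 & 9845\\
 & $\epsilon=.3$ & 296 & 432\\
\hline
\end{tabular}
\end{center}
\end{table}

The threshold $\epsilon_*$ applies to data in their given coordinates. It can be avoided by
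first rotating the data, as in \citet{AC}, but the combined matrix is then no longer ternary.
Three quantities are not determined here: the best constant in \eqref{beta}, the best $B$ for
$2<q<3$, and the best constant in Theorem \ref{mval}. None of them affects Corollary
\ref{main}.

\appendix
\section{Proofs}

The classical formula
\begin{equation}\label{four}
E|Y|=\frac2\pi\int_0^\infty\big(1-E\cos tY\big)\frac{dt}{t^2}
\end{equation}
will be used several times.

\medskip
\noindent\textbf{Proof of Lemma \ref{lower}:}
Let $\xi_i=r_i/\sqrt q$ and $N(\bx)=\rho^{-1}E|\sum_ix_i\xi_i|$, so that
$E|\bx\br|=\sqrt\rho\,N(\bx)$. Multiplying the $\xi_i$ by independent Bernoulli variables with
mean $\rho'/\rho$ changes $\rho$ to $\rho'<\rho$. By Jensen's inequality applied to these
multipliers, this does not decrease $N(\bx)$. It is therefore enough to prove that
\begin{equation}\label{goal}
N(\bx)\ge c\nrm{\bx}_2\quad\text{for }0\le\theta\le\tau,
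\qquad\text{where } c=\frac{1+\theta}{\sqrt2}\le1 .
\end{equation}

For $a,b\ge0$ and any vector $\bz$, with commas denoting concatenation,
\begin{align}
N(a,\bz)&\ge a+\theta N(\bz),\label{i1}\\
N(a,b,\bz)&\ge\tfrac{1+\theta}2(a+b)+\tfrac13N(\bz),\label{i2}\\
N(a,\bz)&\ge\tfrac{1+\theta}2\,a+\tfrac12N(\bz,\bz).\label{i3}
\end{align}
To see this, let $S$ be the part of the sum corresponding to $\bz$. Inequality \eqref{i1}
follows by conditioning on $\xi_1$, since $E|S\pm a|\ge a$. For \eqref{i2}, multiply the sum
by $\sgn(\xi_1+\xi_2)$ when $\xi_1+\xi_2\ne0$ and by $\sgn S$ otherwise, and note that
\[
E[\xi_1\sgn(\xi_1+\xi_2)]=\frac{\rho(1+\theta)}2,\qquad
P(\xi_1+\xi_2=0)=\theta^2+\frac{\rho^2}2\ge\frac13 .
\]
For \eqref{i3}, bound the product of the real characteristic functions of $a\xi_1$ and $S$ in
\eqref{four} by the average of their squares, and use $N(a,a)=(1+\theta)a$.

Let $\chi(t)=\theta+\rho\cos t$, and define the analogue of Haagerup's function,
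\[
F(s)=\frac2{\pi\rho}\int_0^\infty\Big(1-\big|\chi(t/\sqrt s)\big|^s\Big)\frac{dt}{t^2},
\qquad s>0 .
\]
The next Proposition is proved through distribution functions, in the spirit of \citet{NP}.

\begin{prop}\label{mono}
For $0\le\theta\le\tau$, the function $F$ is nondecreasing.
\end{prop}

\noindent\textbf{Proof of Proposition \ref{mono}:}
For $u>0$, let $T(u)$ be the integral of $1/(1-\cos t)$ over
$\{t\in(0,\pi):|\chi(t)|<e^{-u}\}$. Since
$\sum_{l\in\mathbf Z}(t+2\pi l)^{-2}=1/(2-2\cos t)$,
\begin{align*}
\pi\rho F(s)&=\frac1{\sqrt s}\int_0^\pi\frac{1-|\chi(t)|^s}{1-\cos t}\,dt
=\sqrt s\int_0^\infty e^{-su}T(u)\,du\\
&=\int_0^\infty\frac{e^{-u}}{\sqrt u}\,\sqrt{u/s}\;T(u/s)\,du .
\end{align*}
It suffices to show that $uT(u)^2$ is nonincreasing. Let $w=e^{-u}$ and
$\eta=\rho-\theta\in(0,1]$. On $[0,\pi]$ the function $\chi$ decreases from $1$ to $-\eta$. An
antiderivative of $1/(1-\cos t)$ is $-\cot(t/2)=-\sqrt{(\eta+\chi)/(1-\chi)}$. Hence
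\[
T(u)=\sqrt{\frac{\eta+w}{1-w}}-\sqrt{\frac{(\eta-w)_+}{1+w}} .
\]

If $w\ge\eta$, then $uT(u)^2=\eta u+(1+\eta)u/(e^u-1)$. This is nonincreasing because
\[
-\frac{d}{du}\,\frac u{e^u-1}=\frac{ue^u-e^u+1}{(e^u-1)^2}\ge\frac1{e^u+1}
=\frac w{1+w}\ge\frac\eta{1+\eta},
\]
where the first inequality is equivalent to $u/2\ge\tanh(u/2)$.

If $w\le\eta$, then
\[
uT(u)^2=\frac{K(w^2)}{w^2}\cdot\frac u{e^{2u}-1},\qquad
K(z)=2(\eta+z)-2\sqrt{(\eta^2-z)(1-z)} .
\]
The geometric mean of two nonnegative affine functions is concave, so $K$ is convex on
$[0,\eta^2]$. Since $K(0)=0$, the ratio $K(z)/z$ is nondecreasing. Both factors are thus
nonnegative and nonincreasing in $u$. \hfill$\Box$

\medskip
For a unit vector $\bx$ with nonzero coordinates, the arithmetic-geometric mean inequality
gives $\prod_i|\chi(x_it)|\le\sum_ix_i^2|\chi(x_it)|^{1/x_i^2}$. By \eqref{four},
$N(\bx)\ge\sum_ix_i^2F(x_i^{-2})$. Proposition \ref{mono} now yields, for any $\bx$,
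\begin{equation}\label{i4}
N(\bx)\ge F(s)\nrm{\bx}_2\qquad\text{if } s\max_ix_i^2\le\nrm{\bx}_2^2 .
\end{equation}
Two values of $F$ are needed. By \eqref{four}, $F(2)=N(1,1)/\sqrt2=c$ and
\[
2F(4)=N(1,1,1,1)=4\theta^3+6\rho\theta^2+6\rho^2\theta+\tfrac32\rho^3
=4-6\rho+6\rho^2-\tfrac52\rho^3 .
\]
Writing $\rho=\frac35+u$, where $u\le\frac25$, gives
\[
2F(4)-\tfrac{10}7(1+\theta)=\tfrac1{50}-\tfrac u{14}+u^2\big(\tfrac32-\tfrac52u\big)
\ge\tfrac1{50}-\tfrac u{14}+\tfrac{u^2}2>0 .
\]
In particular,
\begin{equation}\label{F4}
\sqrt2\,F(4)>1.01\,(1+\theta).
\end{equation}

Inequality \eqref{goal} is now proved by induction on $p$. It is clear if $\bx$ has at most
one nonzero coordinate. Otherwise, by symmetry and scaling, assume that $\bx=(a,\bz)$ has
nonnegative, nonincreasing coordinates and that $\nrm{\bz}_2=1$. If $a\le1$, apply \eqref{i4}
with $s=2$.

If $a\ge6/5$, then \eqref{i1} and the induction hypothesis give $N(\bx)\ge a+\theta c$. The
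function $a+\theta c-c\sqrt{1+a^2}$ is increasing in $a$, and it is positive at $a=6/5$ since
\[
c\big(\sqrt{2.44}-\theta\big)=\frac{(1+\theta)(\sqrt{2.44}-\theta)}{\sqrt2}
\le\frac{(1+\sqrt{2.44})^2}{4\sqrt2}<\frac65 .
\]

There remains $a=1+\delta$ with $0<\delta<1/5$. As $2(1+a^2)=(a+1)^2+\delta^2$, it is enough
to show that
\begin{equation}\label{goal2}
N(\bx)\ge\frac{1+\theta}2\Big(a+1+\frac{\delta^2}4\Big).
\end{equation}
Let $b$ be the largest coordinate of $\bz$.

\emph{Case 1: $b\le1/\sqrt2$.} By \eqref{i4} with $s=4$, $N(\bz,\bz)\ge\sqrt2F(4)$. Then
\eqref{i3} and \eqref{F4} give \eqref{goal2}, since $\delta^2/4<0.01$.

\emph{Case 2: $1/\sqrt2<b\le1-\delta/2$.} By \eqref{i2} and the induction hypothesis,
\[
N(\bx)\ge\frac{1+\theta}2\Big(a+b+\frac{\sqrt2}3\sqrt{1-b^2}\Big).
\]
In this range $\sqrt{1-b^2}\ge(1+\sqrt2)(1-b)$, so that
\[
b+\frac{\sqrt2}3\sqrt{1-b^2}\ge1+\frac\tau3(1-b)\ge1+\frac{\tau\delta}6\ge1+\frac{\delta^2}4 .
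\]

\emph{Case 3: $b>1-\delta/2$.} Applying \eqref{i1} twice,
\[
N(\bx)\ge a+\theta b\ge1+\theta+\Big(1-\frac\theta2\Big)\delta\ge1+\theta+0.79\,\delta .
\]
The right side of \eqref{goal2} equals $1+\theta+\frac{1+\theta}2(1+\frac\delta4)\delta$, which
is at most $1+\theta+0.75\,\delta$. This completes the proof of Lemma \ref{lower}.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Lemma \ref{mgflem}:}
Write $A=A_q$ and $B=B_q$, so that $A\le E|y|\le B$ and $Ey^2=1$. Since
$e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\begin{equation}\label{left}
Ee^{-s|y|}\le1-sA+s^2/2\le e^{-sA+s^2/2}.
\end{equation}
\citet[Corollary 2]{HT} proved that $E|y|^j\le E|Z|^j$ for all $j\ge3$ when $\theta\le1/2$.
Comparing power series,
\[
Ee^{s|y|}\le H(s):=2e^{s^2/2}\Phi(s)+\big(B-\sqrt{2/\pi}\big)s .
\]
Now $2\Phi(s)\le1+s\sqrt{2/\pi}$ and $B\ge\sqrt{2/3}>\sqrt{2/\pi}$. Hence
$H(s)\le e^{s^2/2}(1+Bs)\le e^{sB+s^2/2}$, which proves the first claim.

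Let $q=q_*$. Let $Q(z)=Q_0+Q_1z+Q_2z^2$ agree with $e^{-sz}$ at $z=0$, and to first order at
$z=1/A$. The third derivative of $e^{-sz}$ is negative, so $e^{-sz}\le Q(z)$ for $z\ge0$. By
convexity $Q_2>0$, and so $Q_1=Q'(1/A)-2Q_2/A<0$. Let $U$ equal $1/A$ with probability $A^2$,
and $0$ otherwise. Then
\[
Ee^{-s|y|}\le Q_0+Q_1A+Q_2=EQ(U)=Ee^{-sU}\le e^{-sA+s^2/(8A^2)},
\]
where the last step is Hoeffding's lemma. Here $1/(8A^2)=q_*/8<3/14$.

For the other inequality, note that $E|Z|^3/6<0.266$ and
\[
\sum_{j\ge4}\frac{E|Z|^j}{j!}=2\sqrt e\,\Phi(1)-\frac32-\frac43\sqrt{\frac2\pi}<0.211 .
\]
With $B=2^{-1/4}$ and $0<s\le1$, it follows that
\begin{align*}
H(s)&\le1+Bs+0.5s^2+0.266s^3+0.211s^4,\\
e^{Bs+3s^2/14}&\ge1+Bs+0.567s^2+0.279s^3+0.119s^4,
\end{align*}
where the second line truncates a series with positive coefficients. The second polynomial
exceeds the first by at least $s^2(0.067-0.079s^2)$, which is positive for $s\le0.9$.
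\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{mval} Part a:}
Divide $\R$ into $m$ intervals, on each of which $\arctan$ increases by $\pi/m$. Let $r$ be
the conditional mean of $Z$ given its interval. Let $Z'$ be a conditionally independent copy
of $Z$ given the interval. The formula for the difference of two tangents gives
\[
|Z-Z'|\le\frac\pi m\sqrt{(1+Z^2)(1+Z'^2)} .
\]
By the Cauchy-Schwarz and Jensen inequalities,
\[
E(Z-r)^2=\tfrac12E(Z-Z')^2\le\frac{\pi^2}{2m^2}E(1+Z^2)^2=\frac{3\pi^2}{m^2},
\]
and, for each interval $I$,
\[
E\big[|Z-r|;Z\in I\big]\le\frac\pi m\int_I(1+z^2)\phi(z)\,dz
\le\frac{\pi^2}{m^2}\max_z(1+z^2)^2\phi(z)\le\frac{3\pi^2}{2m^2}.
\]
Let $\psi(t)=E|t+Z|-E|t+r|\ge0$. Only the interval containing $-t$ contributes to $\psi(t)$,
so $\psi\le3\pi^2/(2m^2)$. Every centered $Y$ satisfies $\int(E|t+Y|-|t|)\,dt=EY^2$, so
$\int\psi=E(Z-r)^2\le3\pi^2/m^2$.

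Let $\bx$ be a unit vector, with zero coordinates removed and $|x_1|\ge|x_2|\ge\cdots$. Put
$s_i=x_1^2+\dots+x_i^2$ and $y=\sum_ix_ir_i$. Following Lindeberg's method, replace
$r_1,r_2,\dots$ in turn by independent standard Gaussians. Step $i$ raises the absolute mean
by $|x_i|E\psi(Y_i/x_i)$, where $Y_i$ is the sum of the other terms at that step. For $i\ge2$
the density of $Y_i$ is at most $(2\pi s_{i-1})^{-1/2}\le(\pi s_i)^{-1/2}$. Since
$\sum_ix_i^2/\sqrt{s_i}\le\int_0^1s^{-1/2}ds=2$,
\[
\sqrt{\frac2\pi}-E|y|\le\frac{3\pi^2}{2m^2}+\frac2{\sqrt\pi}\cdot\frac{3\pi^2}{m^2}
\le\frac{61}{m^2}\sqrt{\frac2\pi}.
\]
Moreover, $y$ is a conditional expectation of a standard Gaussian. Hence $Ey^2\le1$ and
$Ee^{s|y|}\le2e^{s^2/2}\Phi(s)\le e^{s\sqrt{2/\pi}+s^2/2}$ for $s>0$. Together with
\eqref{left}, this gives \eqref{mgf} with $v=1$, $B=\sqrt{2/\pi}$ and $A=(1-61/m^2)B$. Apply
\eqref{chern} with $t=(\epsilon-61/m^2)B$. \hfill$\Box$

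\medskip
\noindent\textbf{Proof of Theorem \ref{mval} Part b:}
Let $t=1/(16m)$. Let $V$ consist of the origin and all signed permutations of
\[
\be_1,\qquad\be_1+\be_2,\qquad\bz=(1+t)\be_1+(1-t)\be_2,\qquad(1,\dots,1).
\]
Suppose that $\Gamma$ has at most $m$ values in each column and has accuracy $\epsilon$ on
$V$. Put $D=(1+\epsilon)/(1-\epsilon)$; it may be assumed that $D\le\sqrt2$. After rescaling,
the function $M$ of \eqref{sym} satisfies $\nrm{\bx}_2\le M(\bx)\le D\nrm{\bx}_2$ at these four
vectors.

Let $\gamma_{ja}$ be the proportion of the entries of column $j$ that equal $a$, and put
\[
\mu_j=\sum_a\gamma_{ja}|a|,\qquad\sigma_j^2=\sum_a\gamma_{ja}a^2,\qquad
\nu_j=\sum_a\gamma_{ja}^2|a| .
\]
Then $\sum_j\mu_j=M(\be_1)\in[1,\sqrt2]$. Lemma \ref{lower} with $q=1$ gives
$M(1,\dots,1)\ge\sqrt{p/2}\,\sum_j\sigma_j$, so that $\sum_j\sigma_j\le2$. By H\"older's
inequality, $\mu_j\le(m\nu_j)^{1/3}\sigma_j^{2/3}$. Summing over $j$ and applying H\"older's
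inequality again yields $\sum_j\nu_j\ge1/(4m)$.

Let $Y,Y'$ be the first two entries of column $j$ of $\Pi\Gamma$. By exchangeability,
$E[(Y-Y')\sgn(Y+Y')]=0$, and hence
\[
E|Y+Y'+t(Y-Y')|\ge E|Y+Y'|+2tE\big[|Y|;Y+Y'=0\big].
\]
The event $Y+Y'=0$ occurs whenever the same value is drawn twice with opposite signs. Thus
\[
2E\big[|Y|;Y+Y'=0\big]\ge\sum_a|a|\gamma_{ja}\frac{p\gamma_{ja}-1}{p-1}\ge\nu_j-\frac{\mu_j}p .
\]
The sum of the right side over $j$ is at least $1/(4m)-\sqrt2/(16m)\ge2t$. Therefore
\[
D\sqrt{2(1+t^2)}\ge M(\bz)\ge\sqrt2+2t^2\ge\sqrt2\,(1+t^2),
\]
so that $D^2\ge1+t^2$. It follows that
\[
\epsilon=\frac{D^2-1}{(D+1)^2}\ge\frac{t^2}{(1+\sqrt2)^2}>\frac1{1500m^2}.\tag*{$\Box$}
\]

\medskip
\noindent\textbf{Proof of Proposition \ref{three}:}
First, $E\cos tr\ge e^{-t^2/2}$ for all $t$. Let $q=3$ and $w=t^2/2$. Then
$E\cos tr=\frac23+\frac13\cos\sqrt3t\ge\frac13$, which settles the case $w\ge\ln3$. For
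$w\le8/5$, the Taylor bounds give
\[
E\cos tr\ge1-w+\frac{w^2}2-\frac{w^3}{10}\ge1-w+\frac{w^2}2-\frac{w^3}6+\frac{w^4}{24}\ge e^{-w}.
\]
For $q>3$, put $u=t\sqrt q$. Bernoulli's inequality and the case $q=3$ give
\[
E\cos tr=1-\rho(1-\cos u)\ge\Big(1-\frac{1-\cos u}3\Big)^{3\rho}\ge e^{-\rho u^2/2}=e^{-t^2/2}.
\]
Consequently $E\cos ty\ge E\cos tZ$ for $y=\bx\br$ with $\nrm{\bx}_2=1$. By \eqref{four},
$E|y|\le\sqrt{2/\pi}$. The central limit theorem, with equal weights, shows that this is
sharp.

Now let $q=3$. Since $Er^{2j}=3^{j-1}\le EZ^{2j}$ for $j\ge1$, independence gives
$E\cosh sy\le E\cosh sZ$. The function $e^{-s|y|}$ is the average of $\cos ty$ over a Cauchy
distribution of $t$, so $Ee^{-s|y|}\ge Ee^{-s|Z|}$. The second claim follows from the identity
$e^{s|y|}=2\cosh sy-e^{-s|y|}$. \hfill$\Box$

\end{document}
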